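# How Large Can the Label Distribution Margin of a Linear Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for classification with Label Distribution Learning (LDL) are stated through the label distribution margin, the gap between the two largest description degrees. We ask how large a margin a linear model with $q$ features can give to each of $m$ labels while outputting valid label distributions. For $1\le q<m$, the answer has order
$$\frac{q}{m\log m}\log\frac{eq}{\log m}\quad\text{if } q\ge\log m,\qquad\qquad m^{-1-2/q}\quad\text{if } q<\log m .$$
We also find the order of the $k$-th margin when $q$ exceeds a constant multiple of $k\log(em/k)$. Unequal margins obey an entropy inequality, which characterizes them up to a constant factor when $q\ge\log^3m$. The upper bound on the first margin extends to unconstrained linear predictors whose $L_1$ error is at most a fixed fraction, less than one, of the true margin. A by-product is a sharp one-sided counterpart of Alon's theorem on perturbed identity matrices. The upper bounds use the covering theorem of Paouris and Pathak for non-symmetric convex bodies.

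## 1. Introduction

In LDL (Geng, 2016), an instance $x$ carries a distribution $d_x$ over $m$ labels. Wang & Geng (2021) analyze classification through two gaps in this distribution. The margin $\alpha_x$ separates the optimal label from the sub-optimal one, and the second margin $\beta_x$ separates the sub-optimal label from the rest. An $L_1$ error of at most $\alpha_x$ certifies the optimal label. An error of at most $\beta_x$ on the non-optimal labels certifies one of the best two. Their hypotheses are linear maps $x\mapsto W^\top x$, with no softmax.

These guarantees improve as the margins grow, so it is natural to ask **which margins a linear model can produce at all**. A softmax model with two features can give every label a margin close to one. A linear model cannot, because its outputs must stay nonnegative and sum to one. A trace argument bounds the margin by $(q+1)/m$, and we know of no better earlier bound.

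The trace bound has the right order when $m$ is polynomial in $q$, but not in general. At $q\approx\log m$, it is too large by a factor of order $q$. We show that giving every label the margin $\lambda/m$, for $1\le\lambda\le m$, takes a dimension of order exactly
$$\frac{\lambda\log m}{\log(e\lambda)} .$$

The proof is geometric. Each description degree is a nonnegative affine function on the convex hull $K$ of the instances. After normalization, its gradient therefore lies in the reflected polar body $-K^\circ$. A large margin forces the instance–gradient pairs of different labels to be far apart. Covering $K$ and $K^\circ$ in one Euclidean structure then limits the number of labels. In the other direction, sparse mixtures and a paraboloid construction attain the bound.

Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 states the results. The proofs are in Appendices A–E.

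## 2. Related Work

**Stochastic matrices of low rank.** The trace of a stochastic matrix is at most its rank. Lavi (2026) refines this to an exact description of the attainable diagonals. Diagonals alone cannot give our bounds, since block matrices have all diagonal entries of order $q/m$ and margin zero.

**Approximations of the identity.** Alon (2009) shows that an $n\times n$ matrix with unit diagonal and other entries in $[-\varepsilon,\varepsilon]$ has rank $\Omega(\log n/(\varepsilon^2\log(1/\varepsilon)))$, for $n^{-1/2}\le\varepsilon\le1/2$. The work closest to ours is Malykhin (2024). He shows that an entrywise approximation of the identity with rank $q$ has a proportion $\Omega(\log n/(q\log(2+q/\log n)))$ of nonzero entries. For nonnegative matrices, our Lemma 5 gives a bound of the same order on the *average entry*. This is stronger, and it remains informative when no entry vanishes.

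**Dimension and margin.** The softmax bottleneck (Yang et al., 2018) concerns the rank of log-probabilities. Bangachev et al. (2026) show that, for unit-norm embeddings, dimension $\Theta(k\log(m/k))$ is necessary and sufficient for the best order of the top-$k$ margin. For probabilities, we find that the margin keeps growing until $q$ is of order $m$.

**Tools.** Polylogarithmic mean-width estimates for a non-symmetric body and its polar in a common position are due to Bizeul & Klartag (2025), and were made optimal by Bizeul (2026). We use the sharp covering estimates of Paouris & Pathak (2026), which Brazitikos (2026) also obtains in isotropic position. Adding a gradient to a point is the device of Minty (1962). Our sparse construction adapts superimposed codes (Kautz & Singleton, 1964) and the expander-based membership scheme of Buhrman et al. (2002).

## 3. Preliminaries

The labels are $1,\dots,m$ with $m\ge2$, and $\Delta_m$ is the probability simplex. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For a nonempty proper set $S$ of labels, let
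$$g_S(v)=\min_{j\in S}v_j-\max_{j\notin S}v_j .$$
If $y_x$ and $y'_x$ are the optimal and sub-optimal labels, then $\alpha_x=g_{\{y_x\}}(d_x)$ and $\beta_x=g_{\{y_x,y'_x\}}(d_x)$.

**Definition.** A *linear LDL function of dimension $q$* is an affine map $f:\mathbb R^q\to\mathbb R^m$ together with a set $\mathcal X\subseteq\mathbb R^q$ such that $f(\mathcal X)\subseteq\Delta_m$. No norm constraint is imposed.

Let $\alpha_k^*(m,q)$ be the supremum of all $\gamma$ for which some such $f$ has, for every $k$-set $S$, an instance $x_S\in\mathcal X$ with $g_S(f(x_S))\ge\gamma$. We write $\alpha^*=\alpha_1^*$. A *profile* $(\gamma_j)\in[0,1]^m$ is *attainable* if some such $f$ has, for every $j$ with $\gamma_j>0$, an instance $x_j\in\mathcal X$ with $g_{\{j\}}(f(x_j))\ge\gamma_j$.

The matrix $(f_j(x_i))$ has rank at most $q+1$ and spectral radius at most one. Its trace shows that every attainable profile satisfies
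$$\sum_j\gamma_j\le q+1. \tag{1}$$
One-hot outputs give $\alpha^*(m,q)=1$ for $q\ge m-1$.

For real $N>1$, define
$$\Phi_q(N)=\begin{cases}\dfrac{q}{\log N}\,\log\dfrac{eq}{\log N}&\text{if }\log N\le q,\\[2mm] N^{-2/q}&\text{if }\log N>q.\end{cases}$$
This function is nonincreasing in $N$ and nondecreasing in $q$. For every $A\ge1$, the formula gives
$$\Phi_q(N)\le C_A\Phi_q(AN)\ \text{ if }N\ge2,\qquad \Phi_q(N)\le C_A\Phi_q(N^A)\ \text{ if }\log N\le Aq. \tag{2}$$

## 4. Main Results

### 4.1. The Label Distribution Margin

**Theorem 1.** For all $1\le q\le m-1$,
$$\alpha^*(m,q)\asymp\Phi_q(m)/m .$$

Nonnegativity is essential here. Take $m$ random vectors in $\{\pm q^{-1/2}\}^q$ with $q=\lceil C\log m\rceil$, for large $C$ and $m$. By Hoeffding's inequality, with high probability their Gram matrix has off-diagonal entries at most $1/2$ and rows of $L_1$ norm $O(m/\sqrt q)$. Signed scores of $L_1$ norm one therefore reach a margin of order $\sqrt q/m$. Label distributions in the same dimension reach only order $1/m$.

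### 4.2. The Second and Higher Margins

**Theorem 2.** There is a universal $C_1$ with the following property. Let $1\le k<m$ and $L=k\log(em/k)$. If $C_1L\le q\le m$, then
$$\alpha_k^*(m,q)\asymp\frac{q}{mL}\log\frac{eq}{L}.$$

The case $k=2$ gives the largest $\beta_x$ with which every pair of labels can occur as the best two.

### 4.3. Unequal Margins

**Theorem 3.** There are universal $C,c>0$ such that the following hold, with zero terms omitted from the sums.

(a) For all $m$ and $q$, every attainable profile satisfies
$$\sum_j\gamma_j\log\frac{eq}{\gamma_j}\le Cq\log(eq).$$

(b) If $q\ge\log^3m$ and $(\gamma_j)\in[0,1]^m$ satisfies this inequality with $C$ replaced by $1$, then $(c\gamma_j)$ is attainable.

Thus a margin $\gamma$ uses about $\gamma(1+\log_{eq}(1/\gamma))$ dimensions, whereas (1) charges only $\gamma$. Part (b) needs some restriction on $q$. At $q=\lceil\log m\rceil$, the inequality permits equal margins of order $(\log q)/m$, which Theorem 1 excludes.

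### 4.4. Unconstrained Linear Predictors

The predictors of Wang & Geng (2021) may have negative outputs, and the true label distributions need not be linear. The bound persists when their certificate holds with some slack.

**Theorem 4.** Fix $0<\theta<1$ and $\gamma>0$. Let $d_x\in\Delta_m$ be arbitrary, and let $f(x)=W^\top x$ be any linear map on $\mathbb R^q$. Suppose that $N\ge2$ instances with distinct optimal labels satisfy
$$\alpha_x\ge\gamma\qquad\text{and}\qquad\|f(x)-d_x\|_1\le\theta\alpha_x .$$
Then $\gamma\le C_\theta\,\Phi_q(N)/N$.

The theorem fails at $\theta=1$. For $0<\eta<1$, put $t_j=2\pi j/m$ and $x_j=(1,\cos t_j,\sin t_j)$. The values $f_l(x_j)=\eta(1+\cos(t_j-t_l))/m$ define a linear map. With $d_{x_j}=f(x_j)+(1-\eta)e_j$, all $m$ labels have $\alpha_{x_j}>1-\eta=\|f(x_j)-d_{x_j}\|_1$, although $q=3$.

### 4.5. A One-Sided Rank Bound

**Theorem 5.** Let $0<\varepsilon\le1/2$.

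(a) Let $n\ge2$. Suppose that an $n\times n$ matrix has unit diagonal, other entries in $[-\varepsilon,1/2]$, and average entry at most $\varepsilon$. Then its rank is $\gtrsim\log n/(\varepsilon\log(1/\varepsilon))$.

(b) If $\varepsilon\ge8/q$, the largest set of unit vectors in $\mathbb R^q$ with sum zero and pairwise inner products in $[-\varepsilon,1/2]$ has size $\exp(\Theta(q\varepsilon\log(1/\varepsilon)))$.

## 5. Conclusion

We have found the order of the largest label distribution margin of a linear model for every dimension and number of labels. The leading constants are not determined. Higher margins below the range of Theorem 2, and profiles below the range of Theorem 3(b), remain open.

---

All upper bounds rest on one result from the literature. For a convex body $K$ with the origin in its interior, write $K^\circ=\{u:\langle u,z\rangle\le1\text{ for all }z\in K\}$.

**Lemma 1** (Paouris & Pathak, 2026, Theorem 1.1 and Eq. (4)). There is a universal $C$ such that every convex body in $\mathbb R^p$ has an invertible affine image $K$ with the following properties. The origin is interior to $K$. For every integer $s\ge1$, each of $K$ and $K^\circ$ is covered by $2^{s-1}$ Euclidean balls of radius $r_s$, where
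$$r_s^2=C\,\frac ps\log\frac{ep}{s}\quad(s\le p),\qquad r_s^2=C\,4^{-s/p}\quad(s>p).$$

Given a compact convex set, we apply Lemma 1 in its affine hull and call the point sent to the origin its *center*. The center lies in the relative interior. A singleton is its own center.

## A. Proof of Theorem 1

We need two lemmas, one for each direction.

**Lemma 2.** Let $K$ be a compact convex set of dimension at most $q$, with center $o$. Let $N\ge2$ and $z_1,\dots,z_N\in K$. Let $h_1,\dots,h_N$ be affine functions that are nonnegative on $K$ and satisfy $h_i(o)\le1$. Then some $i\ne j$ satisfy
$$h_i(z_i)-h_j(z_i)+h_j(z_j)-h_i(z_j)\lesssim\Phi_q(N).$$

**Proof of Lemma 2.** If $K$ is a point, the left side is zero. Otherwise, use the coordinates of Lemma 1 in dimension $p\le q$, and write $h_i(z)=h_i(0)+\langle u_i,z\rangle$. Nonnegativity and $h_i(0)\le1$ give $-u_i\in K^\circ$. Put $v_i=z_i+u_i\in K-K^\circ$. The left side equals
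$$\langle u_i-u_j,\,z_i-z_j\rangle\le\tfrac14\|v_i-v_j\|_2^2 .$$
For each $s$, the set $K-K^\circ$ is covered by $4^{s-1}$ balls of radius $2r_s$.

If $N\le12^p$, take $s=\min\{p,\lceil\log_4N\rceil\}$. Since $4^{s-1}<N$, two of the $v_i$ share a ball. For this pair, the left side is at most $4r_s^2=4C\Phi_p(e^s)$. As $s\ge\log N/\log12$, this is $\lesssim\Phi_p(N)$ by (2).

If $N>12^p$, take $s=p$ and $t=12N^{-1/p}<1$. Cover each ball by at most $(3/t)^p$ balls of radius $2tr_p$. This uses at most $N/4$ balls in total. Hence, for some pair, the left side is at most $4t^2r_p^2\lesssim N^{-2/p}=\Phi_p(N)$.

In both cases, $\Phi_p(N)\le\Phi_q(N)$ finishes the argument. $\square$

**Lemma 3.** Let $C_1=10^8$, $1\le k<m$ and $L=k\log(em/k)$. If $C_1L\le q\le m$, then
$$\alpha_k^*(m,q)\gtrsim\frac{q}{mL}\log\frac{eq}{L}.$$

**Proof of Lemma 3.** Put
$$R=q/L,\qquad\tau=\frac{\log(em/k)}{\log(eR)},\qquad w=8\lceil2\tau\rceil .$$
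Then $1\le\tau\le\log(em/k)$, so $w\le24\tau$ and $wk\le24L\le q/2$.

First, we build an expander. Take $w$ groups of $\lfloor q/(2w)\rfloor\ge q/(4w)$ features each. Join every label to one independent uniform feature in each group, and let $\Gamma(T)$ be the neighborhood of a set $T$ of labels. We claim that, with positive probability,
$$|\Gamma(T)|\ge\tfrac78w|T|\qquad\text{whenever }|T|\le2k. \tag{3}$$

For $|T|=t$, reveal the $wt$ choices in turn. Each repeats an earlier feature with conditional probability at most $4wt/q$. A failure requires at least $wt/8$ repeats, so (3) fails with probability at most
$$\sum_{t=1}^{2k}\left[\frac{em}{t}\Big(\frac{32e\,wt}{q}\Big)^{w/8}\right]^t .$$
The bracket increases with $t$. At $t=2k$, we have $64e\,wk/q\le1536e/R\le(eR)^{-1/2}$. The bracket is therefore at most $\frac{em}{2k}(eR)^{-\tau}=\frac12$, and the sum is less than one.

Second, we bound the feature degrees. Let $D=\lceil2mw/q\rceil\le3mw/q$. Split each feature into as few copies of degree at most $D$ as possible, distributing its edges among them. At most $q/2+mw/D\le q$ features result. Every label still has $w$ neighbors, and (3) is preserved.

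Third, we choose an instance for each $k$-set $S$. Start with $T=S$. While some $j\notin T$ has $|\Gamma(j)\cap\Gamma(T)|>w/4$, add $j$ to $T$. After $k$ additions we would have $|\Gamma(T)|<\frac74kw$, contrary to (3). So the process stops with $|T|<2k$.

By (3) and Hall's theorem, there are disjoint sets $P_j\subseteq\Gamma(j)$ of size $7w/8$, one for each $j\in T$. Put $U=\bigcup_{j\in S}P_j$. Then $|\Gamma(j)\cap U|$ is at least $7w/8$ on $S$, at most $w/8$ on $T\setminus S$, and at most $w/4$ outside $T$.

Define $f_j(x)=\sum_{l\in\Gamma(j)}x_l$ and $x_S=\mathbf 1_U/Z$, where $Z\le kwD$ is the total degree of $U$. Then $f(x_S)\in\Delta_m$, and
$$g_S(f(x_S))\ge\frac{5w/8}{kwD}\gtrsim\frac{q}{mk\tau}=\frac{q}{mL}\log\frac{eq}{L}.\qquad\square$$

**Proof of Theorem 1.** For the upper bound, let $f$ give each label $j$ a margin of at least $\gamma$ at $x_j$. Let $K$ be the convex hull of these instances, with center $o$. Since $f(K)\subseteq\Delta_m$, more than $m/2$ labels satisfy $f_j(o)\le2/m$.

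Apply Lemma 2 to these labels with $h_j=mf_j/2$ and $z_j=x_j$. Its left side is at least $m\gamma$ for every pair. By (2), $m\gamma\lesssim\Phi_q(m)$.

For the lower bound, Lemma 3 with $k=1$ and (2) cover the range $q\ge C_1\log(em)$. Below this range, $\Phi_q(m)\asymp m^{-2/q}$. Let $\delta=m^{-1/q}$. By comparing volumes, the unit ball of $\mathbb R^q$ contains $m$ points $z_j$ at mutual distance at least $\delta$. On this ball, define
$$f_j(x)=\frac1m\left(1+\frac1{4m}\sum_{l=1}^m\|x-z_l\|_2^2-\frac14\|x-z_j\|_2^2\right).$$
The quadratic terms cancel, so $f$ is affine. Its coordinates are nonnegative and sum to one. Finally, $g_{\{j\}}(f(z_j))\ge\delta^2/(4m)=m^{-1-2/q}/4$. $\square$

## B. Proof of Theorem 2

**Proof.** Lemma 3 is the lower bound. For the upper bound, suppose that $g_S(f(x_S))\ge\gamma>0$ for every $k$-set $S$. Let $o$ be the center of the convex hull of all the $x_S$, and let $J=\{j:f_j(o)\le2/m\}$. Then $|J|>m/2$.

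A uniform $k$-subset of $J$ meets a given $k$-set in more than $k/2$ labels with probability at most $2^k(2k/m)^{k/2}$. Greedy selection therefore gives
$$N\ge\Big(\frac{m}{8k}\Big)^{k/2}\ge e^{L/4}$$
$k$-subsets of $J$ whose pairwise intersections have size at most $k/2$. The second inequality uses $m/k\ge C_1$.

For each selected $S$, put $h_S=\frac{m}{2k}\sum_{j\in S}f_j$, so that $h_S(o)\le1$. For distinct selected sets $S$ and $T$, match the labels of $S\setminus T$ with those of $T\setminus S$. This gives
$$h_S(x_S)-h_T(x_S)\ge\frac{m}{2k}\cdot\frac k2\cdot\gamma=\frac{m\gamma}{4}.$$
Lemma 2 now yields $m\gamma\lesssim\Phi_q(e^{L/4})\lesssim\frac qL\log\frac{eq}{L}$. $\square$

## C. Proof of Theorem 3

Different labels now need different normalizations, so Lemma 2 does not apply directly. We replace it with a one-sided comparison.

**Lemma 4.** The labels with positive margin in an attainable profile can be numbered so that
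$$\sum_j\gamma_j\log(ej)\lesssim q\log(eq).$$

**Proof of Lemma 4.** Discard the labels with $\gamma_j=0$. The claim is trivial unless two or more remain. Put the convex hull $K$ of their instances in the coordinates of Lemma 1, and let $z_j$ be the image of $x_j$.

Let $b_j=f_j(0)$. It is positive, because $f_j$ is nonnegative and not identically zero on $K$, and the origin is interior. Also $\sum_jb_j\le1$. Write $h_j=f_j/b_j=1+\langle u_j,\cdot\rangle$, so that $-u_j\in K^\circ$. Number the labels so that $\rho_j=\gamma_j/b_j$ is nonincreasing.

Choose a universal $C'$ such that $R_s^2:=C'q\log(eq)/s\ge r_s^2$ for all $s\ge1$. Both bodies contain the origin, so all $z_j$ and $u_j$ have norm at most $2R_1$. In particular,
$$\rho_1\le h_1(z_1)\le1+4R_1^2 .$$

Consider the first $N\ge6$ labels, and put $s=\lfloor\log_6N\rfloor$. Cover each of $K$ and $-K^\circ$ by $2^{s-1}$ balls of radius $R_s$. Group the labels by the pair of balls containing $z_j$ and $u_j$. In each nonempty group, fix one of its points $z_j$ and call it $\bar z$.

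Within a group, the numbers $\langle u_j,\bar z\rangle$ lie in an interval of length $4R_sR_1=4\sqrt s\,R_s^2$. Cut this interval into at most $5\sqrt s$ pieces of length at most $R_s^2$. There are at most $5\sqrt s\,4^{s-1}<6^s\le N$ cells in total, so two labels $i,j$ share a cell. Name them so that $b_i\ge b_j$. Since $f_i\ge0$,
$$\rho_N\le\rho_j\le\frac{f_j(z_j)-f_i(z_j)}{b_j}\le h_j(z_j)-h_i(z_j).$$
The last expression equals
$$\langle u_j-u_i,\,z_j-\bar z\rangle+\langle u_j-u_i,\,\bar z\rangle\le5R_s^2 .$$
Together with the bound on $\rho_1$, this gives $\rho_N\log(eN)\lesssim q\log(eq)$ for every $N$. Multiply by $b_N$ and sum over $N$. $\square$

**Proof of Theorem 3.** (a) Use the numbering of Lemma 4. The inequality $t\log(a/t)\le a/e$, with $a=j^{-2}$, gives
$$\sum_j\gamma_j\log\frac{eq}{\gamma_j}\le\log(eq)\sum_j\gamma_j+2\sum_j\gamma_j\log j+\sum_jj^{-2}.$$
The first term is bounded by (1), and the second by Lemma 4.

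(b) If $q$ is below a universal constant, then $m$ is bounded and Theorem 1 suffices. So assume that $q$ is large, and sort the $\gamma_j$ in nonincreasing order. The hypothesis implies $\sum_j\gamma_j\le q$. Hence $\gamma_j\le q/j$, and
$$\log(eq/\gamma_j)\ge\max\{\log(eq),\log(ej)\}.$$

Divide the labels into the $M\le3q^{1/3}$ nonempty blocks $I_s=\{j\le m:2^s\le j<2^{s+1}\}$, $s\ge0$. Put
$$a_s=2^s\gamma_{2^s}\max\left\{1,\frac{\log(e2^s)}{\log(eq)}\right\}.$$
Compare $a_s$ with the terms of the hypothesis indexed by $2^{s-1}<j\le2^s$. This gives $\sum_sa_s\le4q$.

Assign block $s$ the dimension $q_s=\lfloor a_s/16\rfloor+\lfloor q/(2M)\rfloor$. For large $q$,
$$\sum_s(q_s+1)\le q,\qquad q_s\ge a_s/16,\qquad q_s/\log m\ge q^{1/4}.$$
If $|I_s|\le q_s+1$, one-hot outputs give every label in the block margin one. Otherwise, Theorem 1 gives every label in the block a margin
$$\gtrsim\frac{q_s\log(eq)}{2^s\log(e2^s)}\gtrsim\gamma_{2^s}=\max_{j\in I_s}\gamma_j .$$

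It remains to combine the blocks. Encode an instance $x$ of block $s$ as $(x,1)$ in a private group of $q_s+1$ coordinates, with zeros elsewhere. The direct sum of the block functions is linear. At such an instance it gives degree zero to every label outside $I_s$, so all margins are retained. $\square$

## D. Proof of Theorem 4

We first restate Lemma 2 for matrices that may have small negative entries.

**Lemma 5.** Let $n\ge2$ and $a>0$, and let $A$ be an $n\times n$ matrix of rank at most $q$. Suppose that all entries are at least $-a$, that $\sum_{i,j}|A_{ij}|\le an^2$, and that $A_{ii}-A_{ij}\ge\gamma$ for $i\ne j$. Then $\gamma\lesssim a\,\Phi_q(n)$.

**Proof of Lemma 5.** More than $3n/4$ rows have $L_1$ norm at most $4an$. Let $K$ be their convex hull and $o$ its center. Then $\|o\|_1\le4an$, so more than $3n/4$ coordinates satisfy $o_j\le16a$. More than $n/2$ indices meet both conditions.

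For these indices, let $z_j$ be row $j$ and let $h_j(z)=(\langle e_j,z\rangle+a)/(17a)$. The left side in Lemma 2 is at least $2\gamma/(17a)$ for every pair. Lemma 2 and (2) give the claim. $\square$

**Proof of Theorem 4.** Constants in this proof may depend on $\theta$. Number the labels so that $x_i$ has optimal label $i$, and define
$$A_{ij}=\frac{\gamma}{\alpha_{x_i}}f_j(x_i),\qquad1\le i,j\le N .$$
The matrix $A$ has rank at most $q$. Each row has $L_1$ norm at most $2$, and its negative entries have total absolute value at most $\gamma$. Moreover,
$$A_{ii}\ge(1-\theta)\gamma,\qquad A_{ii}-A_{ij}\ge(1-\theta)\gamma\quad(j\ne i).$$

Every eigenvalue has modulus at most $2$, so $\operatorname{tr}A\le2q$. Hence $\lambda:=\gamma N\le2q/(1-\theta)$. We must show that $\lambda\lesssim\Phi_q(N)$.

Put $\pi=1/(8(\lambda+1))$. Then $\pi\ge c_\theta/q$, where $c_\theta=(1-\theta)/24$. If $N\le(4q/c_\theta)^2$, then (2) gives $\Phi_q(N)\gtrsim\Phi_q(2q)\gtrsim q$, and we are done. Otherwise,
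$$\pi N/4\ge\sqrt N\qquad\text{and}\qquad\pi N\ge q .$$

Sample each index independently with probability $\pi$. Call a sampled index $i$ *good* if the following three conditions hold.

1. $A_{ii}\le4q/N$.
2. No sampled $j$ has $A_{ij}<-1/N$.
3. The sum of $|A_{ij}|$ over sampled $j\ne i$ is at most $8\pi$.

At least half of all indices satisfy the first condition. Each row has at most $\lambda$ entries below $-1/N$. So, given that $i$ is sampled, the second condition fails with probability at most $\pi\lambda\le1/8$. By Markov's inequality, the third fails with probability at most $1/4$. Some sample therefore contains $n\ge\pi N/4$ good indices.

Their principal submatrix has entries at least $-1/N$. Its average absolute entry is at most $(8\pi+4q/N)/n\le48/N$. Lemma 5 gives $\lambda\lesssim\Phi_q(n)$.

If $\log N\le2q$, then $n\ge\sqrt N$ and (2) give $\Phi_q(n)\lesssim\Phi_q(N)$. If $\log N>2q$, then $\Phi_q(n)\le1$. In that case $\lambda\lesssim1$, so $n\gtrsim N$, and (2) again gives $\Phi_q(n)\lesssim\Phi_q(N)$. $\square$

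## E. Proof of Theorem 5

**Proof.** (a) Let $q$ be the rank. The assumptions give $\sum_{i,j}|A_{ij}|\le3\varepsilon n^2$. Lemma 5 with $a=3\varepsilon$ and $\gamma=1/2$ yields $\Phi_q(n)\gtrsim1/\varepsilon$.

If $\log n>q$, this forces $\varepsilon\gtrsim1$ and $q\gtrsim\log n$, which is the claim. Otherwise, $t=q/\log n$ satisfies $t\log(et)\gtrsim1/\varepsilon$. Hence $t\gtrsim1/(\varepsilon\log(1/\varepsilon))$.

(b) The upper bound is part (a) applied to the Gram matrix, whose entries sum to zero.

For the lower bound, let $B=\max\{16,\lceil1/\varepsilon\rceil+1\}$ and $w=\lfloor q/(B-1)\rfloor\gtrsim q\varepsilon$. Choose a maximal subset of $\mathbb Z_B^w$ that is closed under adding $(1,\dots,1)$ and whose distinct words agree in at most $w/2$ positions.

Every word agrees with some chosen word in more than $w/2$ positions, since otherwise its whole orbit could be added. Each chosen word accounts for at most $2^wB^{w/2}$ words in this way. The subset therefore has size at least $(\sqrt B/2)^w\ge B^{w/4}$.

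Replace each symbol by the corresponding unit vertex of a centered regular simplex in $\mathbb R^{B-1}$, and divide by $\sqrt w$. The resulting unit vectors lie in $\mathbb R^q$, and they sum to zero on each orbit. Their pairwise inner products lie in $[-1/(B-1),1/2]\subseteq[-\varepsilon,1/2]$. Finally, $\frac w4\log B\gtrsim q\varepsilon\log(1/\varepsilon)$. $\square$

## References

Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Bizeul, P. Optimal MM* bounds for convex bodies. arXiv:2607.29458, 2026.

Bizeul, P. and Klartag, B. Distances between non-symmetric convex bodies: Optimal bounds up to polylog. arXiv:2510.20511, 2025.

Brazitikos, S. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060, 2026.

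Buhrman, H., Miltersen, P. B., Radhakrishnan, J., and Venkatesh, S. Are bitvectors optimal? *SIAM Journal on Computing*, 31(6):1723–1744, 2002.

Geng, X. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7):1734–1748, 2016.

Kautz, W. H. and Singleton, R. C. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

Lavi, Y. Vector packing and sharp bounds for matrices of bounded rank. arXiv:2612.02539, 2026.

Malykhin, Y. On the structure of low-rank matrices that approximate the identity matrix. arXiv:2412.09302, 2024.

Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

Paouris, G. and Pathak, R. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

Wang, J. and Geng, X. Label distribution learning machine. In *ICML*, PMLR 139:10749–10759, 2021.

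Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. W. Breaking the softmax bottleneck: A high-rank RNN language model. In *ICLR*, 2018.
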